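\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Exact convergence rates of minimax deviation strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimax deviation learning is known to be consistent for finite model sets. We find its worst-case deviation for every such set up to a factor $1+o(1)$. For arbitrary model sets we give two-sided bounds at every sample length and a necessary and sufficient condition for consistency. For subanalytic model sets with sampling probabilities bounded away from zero we list all subexponential rates that occur.
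\end{abstract}

\section{Introduction}

When the statistical model of an object is unknown, a learning sample has to take its place. Schlesinger and Vodolazskiy \cite{SV} judge a learning strategy by its deviation, that is, by the excess of its risk over the risk attainable with a known model. They minimize the worst deviation over all models, which is the minimax regret criterion of Savage \cite{Savage}. Let $D_n$ be the resulting value for a sample of length $n$. Theorem~5 of \cite{SV} states that $D_n\to0$ if the model set is finite and different models generate differently distributed samples. Its proof compares $D_n$ with the deviation of maximum likelihood learning and gives no rate. Two examples, verified in Section~\ref{secExamples}, show that the rate can be unusual. In both there is no current signal, and the risk is the probability of a wrong decision.

\begin{example}\label{ex1}
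Let the model $\theta$, the state $y$ and a sample element $z$ take values in $\{1,2,3\}$. The state is equally likely to be either of the two values different from $\theta$. A sample element equals $\theta$ with probability $1/5$ and each other value with probability $2/5$. Any two models share an optimal decision, so no pair of models causes any difficulty. Here
$$D_n=\frac{\sqrt3}{4\pi}\cdot\frac{a_n+o(1)}{n}\Big(\frac{3\cdot2^{2/3}}5\Big)^n,$$
where $a_n$ equals $19$, $30\cdot2^{-2/3}$, $24\cdot2^{-1/3}$ for $n\equiv0,1,2\pmod 3$. The factor $n^{-1/2}$, familiar from testing two hypotheses, is replaced by $n^{-1}$.
\end{example}

\begin{example}\label{ex2}
Let $\theta\in[-1/4,1/4]$, and let the sample consist of coin tosses with success probability $1/2+\theta$. There are two states. The first has probability $1/2+\theta$ for $\theta\le0$ and $1/2+\theta^2$ for $\theta>0$. The worst deviation of maximum likelihood learning is at least of order $n^{-1/2}$, whereas $D_n$ has order $(\log n)/n$. So a comparison with maximum likelihood cannot reveal the true rate.
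\end{example}

What determines $D_n$ in general, and which rates are possible? The closest result we know is due to Park and Lee \cite{PL}. Extending Chernoff \cite{Chernoff} and Mishra, Nussbaum and Wilde \cite{MNW}, they found the exponent $E$ of the Bayesian regret in every problem with finitely many models and decisions. For a finite model set this gives $D_n=e^{-nE+o(n)}$. The factor $n^{-1/2}$ is known for problems governed by a hardest pair of models \cite{BR,MS}.

We prove that $D_n=(C_n+o(1))n^{-\kappa/2}e^{-nE}$ for every finite model set, with an explicit integer $\kappa$ and an explicit coefficient $C_n$ (Theorem~\ref{thFinite}). Ties, zero probabilities and lattice effects are all allowed. We then drop every assumption on the model set, bound $D_n$ from both sides for each $n$, and find exactly when $D_n\to0$ (Theorem~\ref{thAny}). Finally, for subanalytic model sets with sampling probabilities bounded away from zero, we give the complete list of subexponential rates for each number of states (Theorems~\ref{thList} and~\ref{thConverse}).

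Several ideas are borrowed. The reduction to sets of models without a common optimal decision is that of \cite{PL}. A change of measure followed by a local limit theorem is the usual route to sharp large deviations \cite{BR,Iltis}. The function $M$ of Section~\ref{secAny} is a relative of the modulus of Donoho and Liu \cite{DL} and of the decision-estimation coefficient \cite{DEC}, recently refined for convex classes in \cite{DEM}. Resolution of singularities was brought to learning theory by Watanabe \cite{Watanabe}, and rational regret exponents appear in adaptive control in \cite{Liu}.

\section{Basic definitions}

Let $X$, $Y$ and $Z$ be finite sets of signals, states and sample elements, and let $k=|Y|\ge2$. A model $\theta$ is a pair of distributions, $p_{XY}(\cdot,\cdot\,;\theta)$ on $X\times Y$ and $p_\theta$ on $Z$. The model set $\Theta$ is any nonempty set of such pairs, so it is a bounded subset of a Euclidean space. A learning sample $z^n$ has probability $p_\theta(z^n)=\prod_ip_\theta(z_i)$ and is independent of $(x,y)$. The loss $\omega:Y\times Y\to\mathbb R$ is normalized to take values in $[0,1]$.

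A strategy $q$ makes the decision $a\in Y$ with probability $q(a|x,z^n)$. Its risk $R(q,\theta)$ is the expected loss. Put
$$r(\theta,x,a)=\sum_yp_{XY}(x,y;\theta)\omega(y,a)-\min_{a'\in Y}\sum_yp_{XY}(x,y;\theta)\omega(y,a').$$
Then $0\le r\le1$ and
\begin{equation}\label{dev}
R(q,\theta)-\min_{q'}R(q',\theta)=\sum_{x,z^n,a}p_\theta(z^n)\,q(a|x,z^n)\,r(\theta,x,a).
\end{equation}

\begin{definition}
The minimax deviation is
$$D_n=\min_q\sup_{\theta\in\Theta}\big[R(q,\theta)-\min_{q'}R(q',\theta)\big].$$
\end{definition}
The minimum is attained because the set of strategies is compact and the supremum is lower semicontinuous in $q$.

Let $K(p\|p')=\sum_zp(z)\log(p(z)/p'(z))$, and let $|\cdot|$ be the Euclidean norm. We use the standard inequalities
\begin{equation}\label{pinsker}
\tfrac12|p-p'|^2\le K(p\|p')\le|p-p'|^2/\min_zp'(z).
\end{equation}
For a vector $N$ of counts with sum $n$, let $P_p(N)$ be its multinomial probability under $p$, and let $P_\theta=P_{p_\theta}$. The method of types gives
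\begin{equation}\label{types}
(n+1)^{-|Z|}e^{-nK(N/n\|p)}\le P_p(N)\le e^{-nK(N/n\|p)}.
\end{equation}

\begin{definition}
A finite set $S\subset\Theta$ is a conflict at $x$ if for each $a\in Y$ some $\theta\in S$ has $r(\theta,x,a)>0$. Its radius is $E(S)=\min_p\max_{\theta\in S}K(p\|p_\theta)$. The number $E\in[0,\infty]$ is the infimum of $E(S)$ over all conflicts at all signals.
\end{definition}

If $E(S)<\infty$, the minimizing $p$ is unique by strict convexity, and we call it the centre of $S$. Its support is the whole common support of the $p_\theta$, $\theta\in S$. Indeed, $t\log t$ has slope $-\infty$ at zero, so moving a little mass to an unused point of the common support decreases all the divergences.

The signs $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on the problem. The letter $\delta$ denotes small positive constants. We write $\log_j$ for the $j$-fold logarithm, with $\log_0s=s$.

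\section{Finite model sets}

In this section $\Theta$ is finite and $E<\infty$. If $E=\infty$, then $D_n=0$ for all $n\ge1$, as inequality (\ref{bounds}) below shows.

For a distribution $p$ with support $Z_p$ let $H_p=\{\xi\in\mathbb R^{Z_p}:\sum_z\xi(z)=0\}$. Call a model active at $p$ if $K(p\|p_\theta)=E$. For such a model put $g_\theta(z)=E+\log(p_\theta(z)/p(z))$, $z\in Z_p$. Since $\langle g_\theta,p\rangle=0$, every count vector $N$ supported in $Z_p$ satisfies
\begin{equation}\label{tilt}
P_\theta(N)=e^{-nE}P_p(N)\,e^{\langle g_\theta,\xi\rangle},\qquad\xi=N-np\in H_p.
\end{equation}
Each $\xi\in H_p$ assigns signs to all models: $\sigma_\theta=\sign\langle g_\theta,\xi\rangle$ for the active ones, and $\sigma_\theta=\sign(E-K(p\|p_\theta))$ for the others. For any $p$ and $\xi$,
\begin{equation}\label{star}
\{\theta:\sigma_\theta>0\}\ \text{ is not a conflict at any }x.
\end{equation}
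Indeed, for an active model the derivative of $K(p+t\xi\|p_\theta)$ at $t=0$ is $-\langle g_\theta,\xi\rangle$. So for small $t>0$ all models of this set have $K(p+t\xi\|p_\theta)<E$.

\begin{definition}
A cell is a triple $c=(x,p,\sigma)$ such that the cone $O_c$ of vectors $\xi\in H_p$ with signs $\sigma$ is nonempty and $\{\theta:\sigma_\theta\ge0\}$ is a conflict at $x$. Let
$$V_c=\{\xi\in H_p:\langle g_\theta,\xi\rangle=0\text{ whenever }\sigma_\theta=0\},$$
and let $W_c$ be the orthogonal complement of $V_c$ in $H_p$. Put $\kappa=\min_c\dim W_c$. Cells with $\dim W_c=\kappa$ are called leading.
\end{definition}

The distribution $p$ of a cell is the centre of a conflict of radius $E$, so there are finitely many cells. Each such centre gives a cell with $\xi=0$, so cells exist. The cone $O_c$ is convex and open in $V_c$. We attach three objects to a leading cell. Lebesgue measure on a zero-dimensional space is understood as the unit mass.

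First, let $\varphi_p$ be the density on $H_p$ of the centred Gaussian vector with covariance $\mathrm{diag}(p)-pp^{\top}$. Put $\gamma_c=\int_{O_c}\varphi_p(v)\,dv>0$, where $dv$ is Lebesgue measure on $V_c$.

Second, let $Y_c$ be the set of decisions $a$ with $r(\theta,x,a)=0$ whenever $\sigma_\theta>0$. It is nonempty by (\ref{star}). For weights $\tau:\Theta\to[0,\infty)$ and $u\in W_c$ put
$$F_c(\tau,u)=\min_{a\in Y_c}\sum_{\theta:\sigma_\theta=0}\tau(\theta)\,r(\theta,x,a)\,e^{\langle g_\theta,u\rangle}.$$
Each of these sums contains a model with $r(\theta,x,a)>0$, by the definition of a cell.

Third, project the vectors $N-np$ orthogonally on $W_c$, for all $N\in\mathbb Z^{Z_p}$ with sum $n$. The closure of the image is a coset of a closed subgroup that spans $W_c$ and does not depend on $n$. Let $m_{c,n}$ be the invariant measure on this coset, normalized so that large balls have asymptotically their Lebesgue volume. If the image is dense, $m_{c,n}$ is Lebesgue measure.

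\begin{theorem}\label{thFinite}
Let $\Theta$ be finite and $E<\infty$. Let $T$ be the set of nonnegative weights with sum one, and let
$$C_n(\tau)=\sum_{c\ \mathrm{leading}}\gamma_c\int F_c(\tau,u)\,dm_{c,n}(u),\qquad C_n=\max_{\tau\in T}C_n(\tau).$$
Then $\kappa\le k-1$, $C_n\asymp1$, and
$$D_n=(C_n+o(1))\,n^{-\kappa/2}e^{-nE}.$$
\end{theorem}

\begin{proof}
By (\ref{dev}) and the minimax theorem, as in \cite[Theorem 7]{SV}, $D_n=\max_{\tau\in T}B_n(\tau)$, where
$$B_n(\tau)=\sum_{x,N}b(x,N),\qquad b(x,N)=\min_{a\in Y}\sum_\theta\tau(\theta)\,r(\theta,x,a)\,P_\theta(N).$$
Put $\varepsilon_n=n^{-\kappa/2}e^{-nE}$ and fix a strictly positive $\tau\in T$. For a leading cell $c=(x,p,\sigma)$ let $\Omega_c$ be the set of pairs $(x,N)$ such that $N$ is supported in $Z_p$, the vector $\xi=N-np$ has $|\xi|\le n^{2/3}$, and the active models satisfy
$$|\langle g_\theta,\xi\rangle|\le n^{1/4}\ \text{ if }\sigma_\theta=0,\qquad\sigma_\theta\langle g_\theta,\xi\rangle\ge2n^{1/4}\ \text{ if }\sigma_\theta\ne0.$$
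These sets are disjoint for large $n$. We need three propositions.

\medskip\noindent
Proposition 1. $\kappa\le k-1$, and $F_c(\tau',u)\le e^{-\delta|u|}$ for all leading cells and all $\tau'\in T$.

\noindent
Proposition 2. The pairs outside all the sets $\Omega_c$ contribute $o(\varepsilon_n)$ to $B_n(\tau)$.

\noindent
Proposition 3. The set $\Omega_c$ contributes $\varepsilon_n\big(\gamma_c\int F_c(\tau,u)\,dm_{c,n}(u)+o(1)\big)$.

\medskip\noindent
Proof of Proposition 1. Take a conflict of radius $E$ and keep one suitable model for each decision. This gives a conflict of radius $E$ with at most $k$ models. Let $p$ be its centre. The linear forms $g_\theta$ of its active models are dependent on $H_p$, since otherwise some $\xi$ would make them all positive, contrary to (\ref{star}). Their common kernel therefore has codimension at most $k-1$. It is covered by finitely many cones $O_c$, so $\kappa\le k-1$.

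For a leading cell we have $F_c(\tau',u)\le e^{t(u)}$, where
$$t(u)=\min_{a\in Y_c}\max\{\langle g_\theta,u\rangle:\sigma_\theta=0,\ r(\theta,x,a)>0\}.$$
Suppose that $t(u)\ge0$ for some nonzero $u\in W_c$. Take $v\in O_c$. For small $\epsilon>0$ the vector $v+\epsilon u$ keeps all nonzero signs of $\sigma$. Its models of nonnegative sign form a conflict, since decisions outside $Y_c$ are covered by the old positive signs and decisions in $Y_c$ by $t(u)\ge0$. The resulting cell $c'$ has $V_{c'}\supset V_c+\mathbb Ru$, which contradicts the minimality of $\kappa$. Thus $t(u)<0$ for $u\ne0$, and $t(u)\le-\delta|u|$ by continuity and homogeneity.

\medskip\noindent
Proof of Proposition 2. If $b(x,N)>0$, choose for each $a$ the most likely model among those with $r(\theta,x,a)>0$. The chosen models form a conflict, and so
$$b(x,N)\le\sum_{S\text{ conflict at }x}\ \min_{\theta\in S}P_\theta(N).$$
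By (\ref{types}), conflicts with $E(S)>E$ contribute $o(\varepsilon_n)$ after summation over $N$.

Let $E(S)=E$ and let $p$ be the centre of $S$. The term of $S$ vanishes unless $N$ is supported in $Z_p$. By (\ref{tilt}) it is at most $e^{-nE}P_p(N)e^{t_S(\xi)}$, where $t_S(\xi)$ is the minimum of $\langle g_\theta,\xi\rangle$ over the active $\theta\in S$. By (\ref{star}), $t_S\le0$. The polyhedral cone $\{t_S\ge0\}$ is a union of cones $O_c$. Hoffman's bound \cite{Hoffman} states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence $t_S(\xi)\le-\delta\dist(\xi,\{t_S\ge0\})$. It remains to bound, for each cell, the sum of
\begin{equation}\label{major}
P_p(N)\,e^{-\delta\dist(N-np,\,O_c)}.
\end{equation}
The sum is over all $N$ if $c$ is not leading, and over $(x,N)\notin\Omega_c$ if it is.

We have
\begin{equation}\label{gauss}
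P_p(N)\lesssim n^{-\dim H_p/2}e^{-\delta|\xi|^2/n}.
\end{equation}
If $N(z)\ge np(z)/2$ for all $z$, this follows from Stirling's formula and (\ref{pinsker}). Otherwise $|\xi|\gtrsim n$, and it follows from (\ref{types}) and (\ref{pinsker}).

Write vectors of $H_p$ as $\sqrt n\,v+u$ with $v\in V_c$ and $u\in W_c$. Replace each point $N-np$ of the sum by the ball of radius $1/2$ around it. These balls are disjoint, so by (\ref{gauss}) the sum of (\ref{major}) is at most a constant times
$$n^{-\dim W_c/2}\iint e^{-\delta(|v|^2+|u|+\sqrt n\dist(v,O_c))}\,dv\,du,$$
where the integral is over the union of the balls. For a cell that is not leading this is $o(n^{-\kappa/2})$.

For a leading cell fix $(v,u)$. If $v\in O_c$, then for large $n$ every count vector with $N-np$ within distance $1/2$ of $\sqrt n\,v+u$ has $(x,N)\in\Omega_c$. So $(v,u)$ eventually leaves the domain of integration. If $v$ is outside the closure of $O_c$, the integrand tends to zero. The boundary of $O_c$ in $V_c$ has measure zero, so the integral tends to zero by dominated convergence.

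\medskip\noindent
Proof of Proposition 3. On $\Omega_c$ consider the ratio $P_\theta(N)/(e^{-nE}P_p(N))$. For an active model it is given by (\ref{tilt}). For any other model it is $\exp\{n(E-K(p\|p_\theta))+O(n^{2/3})\}$, which is zero if the divergence is infinite. So for large $n$ its logarithm is at least $2n^{1/4}$ for positive signs, at most $-2n^{1/4}$ for negative signs, and at most $n^{1/4}$ in absolute value for zero signs. Consequently, uniformly on $\Omega_c$,
$$b(x,N)=(1+o(1))\,e^{-nE}P_p(N)F_c(\tau,u),\qquad N-np=\sqrt n\,v+u.$$

We evaluate $n^{\kappa/2}\sum_{\Omega_c}P_p(N)F_c(\tau,u)$. By (\ref{gauss}) and Proposition 1, the terms with $|v|>\rho$ or $|u|>\rho$ contribute an amount that tends to zero as $\rho\to\infty$, uniformly in $n$. The same holds for the tails of the integrals in the proposition, because the measures $m_{c,n}$ are uniformly bounded on unit balls.

Let $\Lambda=\mathbb Z^{Z_p}\cap H_p$, with covolume $\vol\Lambda$. For $|v|,|u|\le\rho$ the local de Moivre--Laplace theorem gives, uniformly,
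$$P_p(N)=(1+o(1))\vol\Lambda\cdot n^{-\dim H_p/2}\varphi_p(v).$$
In this range and for large $n$, membership in $\Omega_c$ implies $v\in O_c$, and it holds whenever $v$ lies in a fixed compact subset of $O_c$. We can therefore approximate the factors depending on $v$ and on $u$ from above and below by smooth compactly supported functions $\psi(v)$ and $f(u)$. It suffices to prove for such functions that
\begin{equation}\label{poisson}
\vol\Lambda\cdot n^{-\dim V_c/2}\sum_{\xi\in\xi_n+\Lambda}\psi(v)f(u)=\int\psi\,dv\int f\,dm_{c,n}+o(1),
\end{equation}
where $\xi_n$ is any one of the vectors $N-np$.

By Poisson summation the left side of (\ref{poisson}) equals
$$\sum_{\zeta\in\Lambda^*}e^{2\pi i\langle\zeta,\xi_n\rangle}\,\hat\psi(\sqrt n\,\zeta_V)\,\hat f(\zeta_W).$$
Here $\Lambda^*$ is the dual lattice, and $\zeta_V,\zeta_W$ are the components of $\zeta$ in $V_c,W_c$. The Fourier transforms decrease rapidly, so the sum over $\zeta_V\ne0$ tends to zero by dominated convergence. The remaining $\zeta$ form the set $\Lambda^*\cap W_c$, which is the annihilator of the closure of the projection of $\Lambda$ on $W_c$. By Poisson summation for this closed subgroup, their sum is $\hat\psi(0)\int f\,dm_{c,n}$. This proves (\ref{poisson}).

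\medskip\noindent
Now we finish the proof of the theorem. The measures $m_{c,n}$ are translates of one measure by vectors from a bounded set. Together with Proposition 1 and the positivity of $F_c$ for positive weights, this gives $C_n\asymp1$. Propositions 2 and 3 give
\begin{equation}\label{pointwise}
B_n(\tau)/\varepsilon_n-C_n(\tau)\to0\quad\text{for every positive }\tau.
\end{equation}
Both functions are nondecreasing and homogeneous of degree one in $\tau$. For $\epsilon>0$, compactness gives a finite set of positive $\tau'\in T$ such that every $\tau\in T$ satisfies $\tau\le(1+\epsilon)\tau'$ for one of them. The maximum of either function over $T$ is thus within a factor $1+\epsilon$ of its maximum over this finite set. Hence $D_n/\varepsilon_n-C_n\to0$.
\end{proof}

A minimax deviation strategy is Bayesian for any weights $\tau_n$ that maximize $B_n$. In \cite{SV} these weights are found numerically. In the following case their limit can be written down.

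\begin{corollary}
Let there be only one leading cell $c$. Let $m_{c,n}$ be Lebesgue measure, and let exactly $\kappa+1$ models have sign zero. Then there are unique positive weights $\lambda$ on these models, with sum one, such that $\sum_\theta\lambda(\theta)g_\theta$ vanishes on $H_p$. Moreover, $\tau_n\to\lambda$, where $\lambda$ is extended by zero to the other models.
\end{corollary}

\begin{proof}
The map $u\mapsto(\langle g_\theta,u\rangle)_{\sigma_\theta=0}$ takes $W_c$ bijectively onto a hyperplane. The inequality $t(u)<0$ from Proposition 1 shows that this hyperplane contains no nonzero nonnegative vector. So it has a positive normal $\lambda$ with sum one. For positive $\tau$, the vector with coordinates $\log\tau(\theta)-\langle\lambda,\log\tau\rangle$ lies in the hyperplane. Translating $u$ gives
$$C_n(\tau)=A\prod_{\theta:\sigma_\theta=0}\tau(\theta)^{\lambda(\theta)}$$
with a constant $A>0$. The only maximizer of this function on $T$ is $\lambda$. If $\tau_n\to\tau$ along a subsequence, then $\tau_n\le\tau+\epsilon$ eventually. By (\ref{pointwise}) and Theorem~\ref{thFinite}, $\prod\lambda(\theta)^{\lambda(\theta)}\le\prod(\tau(\theta)+\epsilon)^{\lambda(\theta)}$. Letting $\epsilon\to0$ gives $\tau=\lambda$.
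\end{proof}

\section{Arbitrary model sets}\label{secAny}

From now on $\Theta$ may be infinite. Conflicts may then have arbitrarily small radii and arbitrarily small values of $r$, and the two have to be weighed against each other.

\begin{definition}
For $s>0$ let
$$M(s)=\sup_{x,\,p,\,(\theta_a)}\ \min_{a\in Y}\ r(\theta_a,x,a)\,e^{-sK(p\|p_{\theta_a})}.$$
The supremum is over signals $x$, distributions $p$ on $Z$ and tuples $(\theta_a)\in\Theta^Y$.
\end{definition}
Equivalently, $M(s)=\sup_{x,p}\min_a\sup_\theta r(\theta,x,a)e^{-sK(p\|p_\theta)}$.

\begin{theorem}\label{thAny}
For any model set, any $n\ge1$ and any $0<s<n$,
\begin{equation}\label{bounds}
\frac{M(kn)}{ek}\le D_n\le|X|\Big(1-\frac sn\Big)^{1-|Z|}M(s).
\end{equation}
Moreover, $-n^{-1}\log D_n\to E$. Finally, $D_n\to0$ if and only if the closure of $\Theta$ contains no conflict whose models all have the same distribution $p_\theta$.
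\end{theorem}

\begin{proof}
Let $\hat p$ be the empirical distribution of the sample. Consider the strategy that chooses $a$ minimizing $\sup_\theta r(\theta,x,a)e^{-sK(\hat p\|p_\theta)}$. Under a model $\theta$ its decision satisfies $r(\theta,x,a)\le M(s)e^{sK(\hat p\|p_\theta)}$ almost surely. Agrawal \cite[Theorem I.3]{Agrawal} proved that
$$\mathbb E_\theta\,e^{sK(\hat p\|p_\theta)}\le(1-s/n)^{1-|Z|}\quad\text{for }0\le s<n.$$
With (\ref{dev}) this gives the upper bound.

For the lower bound fix $q$, $x$ and $p$. If the sample is drawn from $p$, some decision $a$ is made at $x$ with probability $\pi\ge1/k$. Let $\pi'$ be its probability under a model $\theta$. The data processing inequality and $t\log t\ge t-1$ give
$$nK(p\|p_\theta)\ge\pi\log\frac\pi{\pi'}+(1-\pi)\log(1-\pi)\ge\pi\log\frac\pi{\pi'}-\pi.$$
Thus $\pi'\ge(ek)^{-1}e^{-knK(p\|p_\theta)}$. The deviation at $\theta$ is at least $\pi'r(\theta,x,a)$. Taking the supremum over $\theta$, and then over $x$ and $p$, proves (\ref{bounds}).

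A tuple with a positive value in the definition of $M$ forms a conflict, so $M(s)\le e^{-sE}$. With $s=n-1$ we get $D_n\le|X|n^{|Z|-1}e^{-(n-1)E}$. Conversely, summing (\ref{dev}) over a conflict $S$ gives $D_n\ge\delta_S\sum_N\min_{\theta\in S}P_\theta(N)$ with $\delta_S>0$. If $E(S)<\infty$, keep one term in which $N/n$ tends to the centre and has the same support. By (\ref{types}), $D_n\ge e^{-nE(S)+o(n)}$. This proves the statement about the exponent.

The deviation is continuous in $\theta$, so closing $\Theta$ does not change $D_n$. Let $\Theta$ be closed. A conflict with a common distribution $p_\theta=p$ bounds $M(s)$ below by a positive constant. Conversely, let $M(s)>\delta$ for all $s$. For each $s$ there are $x$, $p$ and $(\theta_a)$ with $r(\theta_a,x,a)>\delta$ and $K(p\|p_{\theta_a})\le s^{-1}\log(1/\delta)$. By compactness and (\ref{pinsker}), a subsequence converges to a conflict with a common distribution. Since $M$ is nonincreasing, (\ref{bounds}) with $s=n/2$ completes the proof.
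\end{proof}

A single model is never a conflict. So minimax deviation strategies are consistent for every compact model set on which $\theta\mapsto p_\theta$ is injective. For finite sets this is Theorem~5 of \cite{SV}.

\section{A gap between exponential convergence and inconsistency}

Theorem~\ref{thAny} leaves the case $E=0$, $D_n\to0$, which cannot occur for finite model sets. We describe it for subanalytic sets $\Theta$. These include all semialgebraic sets and all images of compact boxes under real-analytic maps. Bounded subanalytic sets are preserved by closures, products, intersections and continuous semialgebraic maps of the ambient space.

We use two results of Hironaka in the form given in \cite[Theorem 0.1 and Corollary 4.9]{BM}. A compact subanalytic set is the image of a compact real-analytic manifold under an analytic map. An analytic function that vanishes identically on no component of a manifold becomes, after composition with a proper surjective analytic map from another manifold, locally a monomial times a nonvanishing function.

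\begin{theorem}\label{thList}
Let $\Theta$ be subanalytic and let $\inf_{\theta,z}p_\theta(z)>0$. If $E=0$ and $D_n\to0$, then
\begin{equation}\label{rate}
D_n\asymp\Big(\frac1n\prod_{j=1}^{k-1}(\log_jn)^{\beta_j}\Big)^{\alpha}\quad\text{as }n\to\infty,
\end{equation}
with rational numbers $\alpha$ and $\beta_j$ such that
\begin{equation}\label{list}
\alpha>0,\qquad\beta_j\ge0,\qquad\sum_{j=1}^{k-1}\beta_j\le1,\ \text{ with equality if }\beta_{k-1}>0.
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $\Theta$ is compact. We first remove $p$ from the definition of $M$, then reduce the problem to finitely many concave programs, and then solve them.

\medskip\noindent
\emph{Removing $p$.} For $x\in X$, $b\in Y$ and a tuple $(\theta_a)$ put $r_a=r(\theta_a,x,a)$ and $h_a=|p_{\theta_a}-p_{\theta_b}|^2$. Let $M'(s)$ be the supremum of $\min_ar_ae^{-sh_a}$ over all such choices with $r_b=\min_ar_a$. Taking $p=p_{\theta_b}$ and using (\ref{pinsker}) gives $M(s)\ge M'(s/\inf p_\theta(z))$.

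Conversely, let $x,p,(\theta_a)$ give a value $\epsilon>0$ in $M(s)$, and let $b$ minimize $r_a$. Then
$$h_a\le4K(p\|p_{\theta_a})+4K(p\|p_{\theta_b})\le\frac8s\log\frac{r_a}\epsilon.$$
So $M(s)\le M'(s/8)$. The order of the right side of (\ref{rate}) does not change when $n$ is multiplied by a constant. By (\ref{bounds}) it is therefore enough to prove (\ref{rate}) for $M'$. The hypotheses and Theorem~\ref{thAny} show that $M'$ tends to zero, but not exponentially fast.

\medskip\noindent
\emph{Reduction to concave programs.} For fixed $x$ and $b$ the admissible vectors $(r_a,h_a)_{a\in Y}$ form a compact subanalytic set. Represent it as an analytic image of a compact manifold. On each component apply the second quoted result to the product of those $r_a$ and $h_a$ that are not identically zero. Each factor is then locally a monomial times a nonvanishing function. Cover the new manifold by finitely many coordinate cubes $[-1,1]^d$ on which this holds. Split each cube according to the signs $+,0,-$ of its coordinates, and write the nonzero coordinates as $\pm e^{-w_i}$.

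We obtain finitely many pieces, each parametrized by a vector $w\ge0$. Discard those on which some $r_a$ is zero. On each remaining piece,
$$r_a\asymp e^{-\langle\rho_a,w\rangle}\ \ (a\in Y),\qquad h_a\asymp e^{-\langle\eta_a,w\rangle}\ \ (a\in I),\qquad h_a=0\ \ (a\notin I).$$
Here $I\subset Y\setminus\{b\}$, and $\rho_a,\eta_a$ are nonnegative integer vectors. Since $r_b\le r_a$ for all $w$, we have $\rho_b\ge\rho_a$ coordinatewise. Since $M'\to0$, the set $I$ is nonempty.

Fix a piece, and let $M''(s)$ be the supremum of $\min_ar_ae^{-sh_a}$ over it. For $L>0$ put
$$f(L)=\sup\Big\{\min_{a\in I}\big[\langle\eta_a,w\rangle+\log(1+u_a)\big]:\ w,u\ge0,\ \langle\rho_a,w\rangle+u_a\le L\ (a\in Y)\Big\}.$$
For a sufficiently large constant $C$,
\begin{equation}\label{invert}
\begin{aligned}
\log s<f(L)-C&\ \Longrightarrow\ M''(s)\gtrsim e^{-L},\\
\log s>f(L)+C&\ \Longrightarrow\ M''(s)\lesssim e^{-L}.
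\end{aligned}
\end{equation}
In the first case some feasible point has $sh_a\le1+u_a$ for all $a$, which gives the bound. For the second case, suppose that all $r_ae^{-sh_a}$ exceed a large constant times $e^{-L}$. Then $u_a=sh_a$ is feasible, and $f(L)\ge\log s-C$. The first implication and $M'\to0$ also show that $f(L)$ is finite.

Slater's condition holds, so Lagrange duality gives
\begin{equation}\label{dual}
f(L)=\min_{(\lambda,\mu)}\Big\{L\sum_a\mu_a+\sum_a\sup_{u_a\ge0}\big[\lambda_a\log(1+u_a)-\mu_au_a\big]\Big\}.
\end{equation}
Here $\lambda$ is a probability vector on $Y$ supported in $I$, $\mu\in[0,\infty)^Y$, and $\sum_a\lambda_a\eta_a\le\sum_a\mu_a\rho_a$ coordinatewise. Put $\ell_0=\sum_a\mu_a$, and let $\beta_0$ be its minimum under these constraints.

If $\beta_0=0$, then $\sum_a\lambda_a\eta_a=0$ for some $\lambda$. Hence $f(L)\le\log(1+L)$ and $M''(s)\lesssim e^{-\delta s}$. Since $M'$ does not decrease exponentially, some piece has $\beta_0>0$. Consider any such piece.

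\medskip\noindent
\emph{Solution of the program.} Adding $1/(2k)$ to every $\mu_a$ at a minimizer of $\ell_0$ gives a feasible point of value $(\beta_0+\frac12)L+O(1)$. The suprema in (\ref{dual}) are nonnegative. So for large $L$ we may add the constraint $\ell_0\le\beta_0+1$. This gives a rational polytope $\Pi_0$ on which no $\mu_a$ vanishes identically.

Let $\Pi_1$ be the face on which $\ell_0=\beta_0$. Given $\Pi_j$ with $j\ge1$, put
$$A_j=\{a:\mu_a\equiv0\text{ on }\Pi_j\text{ but not on }\Pi_{j-1}\},\qquad\ell_j=\sum_{a\in A_j}\lambda_a,\qquad\beta_j=\min_{\Pi_j}\ell_j.$$
Let $\Pi_{j+1}$ be the face of $\Pi_j$ on which $\ell_j=\beta_j$. Let $A_{J+1}$ be the first empty set in this sequence, so that $\beta_j=0$ for $j>J$.

All $\beta_j$ are rational and nonnegative. The sets $A_j$ are disjoint, so evaluation at a point of $\Pi_{J+1}$ gives $\sum_{j\ge1}\beta_j\le1$. Moving the whole mass of $\mu$ to the coordinate $b$ preserves feasibility, because $\rho_b\ge\rho_a$. It also preserves every $\ell_j$ and makes $\mu_b\ge\beta_0>0$. Hence $b$ belongs to no $A_j$, and $J\le k-1$. If $J=k-1$, the sets $A_j$ cover $Y\setminus\{b\}$, and $\sum_{j\ge1}\beta_j=1-\lambda_b=1$. Thus (\ref{list}) holds with $\alpha=1/\beta_0$.

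Write $L_j=\log_jL$. We claim that
\begin{equation}\label{expansion}
f(L)=\sum_{j=0}^J\beta_jL_j+O(1).
\end{equation}
For the upper bound choose $\pi_j$ in the relative interior of $\Pi_j$ and evaluate (\ref{dual}) at
$$\pi=\sum_{j=0}^J\frac{\pi_j}{L_j}+\Big(1-\sum_{j=0}^J\frac1{L_j}\Big)\pi_{J+1}.$$
Since $\ell_j(\pi_i)=\beta_j$ for $i>j$, we have $\ell_j(\pi)=\beta_j+O(1/L_j)$. For $a\in A_j$ we have $\mu_a\ge\delta/L_{j-1}$. The inequality $\log(1+u)\le\log(1/t)+tu$, valid for $0<t\le1$, then bounds the corresponding supremum by $\lambda_aL_j+O(1)$. For every other $a$ we have $\mu_a\ge\delta$, and the supremum is $O(1)$. The total is at most $\sum_j\ell_j(\pi)L_j+O(1)$, as required.

For the lower bound take $u_a=\delta L_{j-1}$ for $a\in A_j$, and $u_a=0$ for every other $a$. The expression minimized in (\ref{dual}) is then at least
$$\sum_{j=0}^J\Big(\ell_j-\delta\sum_{a\in A_{j+1}}\mu_a\Big)L_j-O(1).$$
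This sum is linear in $(\lambda,\mu)$, so it is enough to check the vertices of $\Pi_0$. At a vertex in $\Pi_{J+1}$ the coefficient of each $L_j$ is $\beta_j$. At a vertex in $\Pi_i\setminus\Pi_{i+1}$ the coefficients with $j<i$ equal $\beta_j$, and the coefficient of $L_i$ exceeds $\beta_i$ if $\delta$ is small. The later terms are $o(L_i)$. There are finitely many vertices, so (\ref{expansion}) follows.

Finally, apply (\ref{invert}) with
$$L=\frac1{\beta_0}\Big(\log s-\sum_{j=1}^J\beta_j\log_{j+1}s\Big)\pm C'$$
for a large constant $C'$. By (\ref{expansion}), $M''(s)$ has the form (\ref{rate}). The function $M'$ is the maximum of finitely many functions $M''$, so it has this form too.
\end{proof}

None of the rates in this list can be removed.

\begin{theorem}\label{thConverse}
Let $k\ge2$, and let rational numbers $\alpha,\beta_1,\dots,\beta_{k-1}$ satisfy (\ref{list}). Then (\ref{rate}) holds for some semialgebraic model set with $k$ states, one signal, the $0$--$1$ loss, pairwise different distributions $p_\theta$, and $\inf_{\theta,z}p_\theta(z)>0$.
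\end{theorem}

\begin{proof}
Let $J$ be the last index with $\beta_J>0$, or $J=0$ if there is none. Put $b_l=\beta_l$ for $1\le l\le J$. If $\sum_j\beta_j=1$, put $m=J$. Otherwise put $m=J+1$ and $b_m=1-\sum_j\beta_j$. By (\ref{list}), $1\le m\le k-1$, $b_m>0$ and $\sum_lb_l=1$.

For $h\in(0,1]^m$, with $h_0=1$, define
$$d_a(h)=\begin{cases}\prod_{l=1}^mh_{\min(l,a-1)}^{\alpha b_l},&1\le a\le J,\\[2pt]\prod_{l=1}^mh_l^{\alpha b_l},&a=0\text{ or }a=m>J.\end{cases}$$
Let $Y=\{0,\dots,k-1\}$. The models are indexed by pairs $(a,h)$ with $0\le a\le m$. In the model $(a,h)$ the probability of the state $y$ is proportional to $1-d_a(h)$ for $y=a$, to $1$ for the other $y\le m$, and to $0$ for $y>m$. Thus $r$ lies between $d_a(h)/k$ and $d_a(h)$ for the decision $a$. It is zero for the other decisions up to $m$, and at least $1/k$ for decisions above $m$.

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$ and let $e_0=0$. Fix an injective affine map of $[0,1]^{2m}$ into the interior of the simplex of distributions on $2m+1$ points. Let $p_{(a,h)}$ be the image of
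$$\big(h_1^{1/4},\dots,h_m^{1/4},\ \sqrt{h_a}\,e_a\big).$$
This model set has the properties listed in the theorem. Put $s_j=\log_js$ and $\epsilon=(s^{-1}\prod_{j=1}^Js_j^{\beta_j})^\alpha$. By (\ref{bounds}) it remains to prove $M(s)\asymp\epsilon$ for large $s$.

For the lower bound take $h_l=\delta s_l/s$ for $1\le l\le J$, and $h_m=\delta/s$ if $m>J$. Then $h_0\ge h_1\ge\dots\ge h_m$ and $d_0(h)=\delta^\alpha\epsilon$. Take $\theta_a=(a,h)$ for $a\le m$, $\theta_a=\theta_0$ for $a>m$, and $p=p_{\theta_0}$. For $1\le a\le J$, inequality (\ref{pinsker}) gives $sK(p\|p_{\theta_a})\le C\delta s_a$, while
$$\frac{d_a(h)}{d_0(h)}\ge\Big(\frac{h_{a-1}}{h_a}\Big)^{\alpha b_m}\ge\Big(\frac{s_{a-1}}{s_a}\Big)^{\alpha b_m}\ge e^{\alpha b_ms_a/2}.$$
For the other decisions $sK(p\|p_{\theta_a})=O(1)$. Choosing $C\delta\le\alpha b_m/2$ gives $M(s)\gtrsim\epsilon$.

For the upper bound take $p$ and a tuple whose value $\epsilon'$ in $M(s)$ is at least $\epsilon$. Necessarily $\theta_a=(a,h^a)$ for $a\le m$, with some vectors $h^a$. Put $u_a=sK(p\|p_{\theta_a})$. Then
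\begin{equation}\label{slack}
\epsilon\le\epsilon'\le d_a(h^a)e^{-u_a},\qquad0\le a\le m.
\end{equation}
In particular, $u_a\lesssim s_1$. Comparing the last $m$ coordinates of the models $\theta_l$ and $\theta_0$ by (\ref{pinsker}) gives $h_l^l\lesssim(u_0+u_l)/s$. The first $m$ coordinates of any two of these $m+1$ models differ by $O(\sqrt{s_1/s})=O(s^{-1/4})$. Therefore
\begin{equation}\label{hbound}
h_l^a\lesssim(1+u_0+u_l)/s\qquad(0\le a\le m,\ 1\le l\le m).
\end{equation}

We show by induction on $j=1,\dots,J$ that $u_0\lesssim s_j$ and $u_l\lesssim s_{\min(l,j)}$ for $1\le l\le m$. This holds for $j=1$. If it holds for some $j<J$, then (\ref{hbound}) gives $h_l^a\lesssim s_{\min(l,j)}/s$. So for $a=0$ and for $j<a\le m$,
$$d_a(h^a)\lesssim\prod_{l=1}^m\big(s_{\min(l,j)}/s\big)^{\alpha b_l}\le\epsilon s_j^\alpha.$$
By (\ref{slack}) these $u_a$ are $O(s_{j+1})$, which completes the induction.

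It follows that $h_l^a\lesssim s_l/s$ for $1\le l\le J$. If $m=J$, then $\epsilon'\le d_0(h^0)\lesssim\epsilon$. If $m>J$, choose $a\in\{0,m\}$ with the larger $u_a$. Then (\ref{slack}) and (\ref{hbound}) give $\epsilon'\lesssim\epsilon(1+u_a)^{\alpha b_m}e^{-u_a}\lesssim\epsilon$.
\end{proof}

For two states the list consists of $n^{-\alpha}$ and $(\log n/n)^\alpha$. The rate $(\log\log n/n)^\alpha$ first appears with three states, and $(\log_jn/n)^\alpha$ with $j+1$ states.

\section{Examples}\label{secExamples}

In Example~\ref{ex1} we have $r=1/2$ for $a=\theta$ and $r=0$ otherwise. The only conflict is the whole model set. By symmetry its centre is uniform, and $e^{-E}=3\cdot2^{2/3}/5$. Since $\langle g_\theta,\xi\rangle=-\xi(\theta)\log2$, there is one cell, with $O_c=\{0\}$ and $\kappa=2$. Here $\gamma_c=3/(2\pi)$, and $m_{c,n}$ gives mass $\sqrt3$ to each point $\xi=N-np$. Equal weights are optimal by symmetry and concavity. They give $F_c=\frac16\,2^{-t/3}$, where $t=3\max_z\xi(z)$. The number $t$ runs over the nonnegative integers congruent to $-n$ modulo $3$, and each value is taken at $\max(3t,1)$ points. Hence
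$$C_n=\frac{\sqrt3}{4\pi}\sum_{t\ge0,\ t\equiv-n}\max(3t,1)\,2^{-t/3}=\frac{\sqrt3}{4\pi}\,a_n.$$
In particular, $C_n$ in Theorem~\ref{thFinite} cannot be replaced by a constant.

In Example~\ref{ex2} a positive value in $M(s)$ requires $\theta_1<0<\theta_2$. The two values of $r$ are then $2|\theta_1|$ and $2\theta_2^2$. If the value is at least $1/s$, both divergences are at most $(\log s)/s$, and so $\theta_2^2\le(\theta_2-\theta_1)^2\lesssim(\log s)/s$. The choice $\theta_2=-\theta_1=\delta\sqrt{(\log s)/s}$, $p=p_{\theta_2}$, with small $\delta$, attains this order. By (\ref{bounds}), $D_n\asymp(\log n)/n$. At $\theta=-n^{-1/2}$ the maximum likelihood estimate is positive with probability bounded away from zero, by the central limit theorem. The maximum likelihood strategy therefore has deviation of order $n^{-1/2}$ at this model.

\section{Conclusion}

The rate of minimax deviation learning is governed by conflicts, the sets of models that have no common optimal decision. For a finite model set, the smallest radius of a conflict gives the exponent, and the cells at the corresponding centres give the power of $n$ and the coefficient. For an arbitrary model set, tuples of $k$ models determine $D_n$ up to constant factors in its value and in the sample length. For subanalytic sets with sampling probabilities bounded away from zero, the subexponential rates are exactly those given by (\ref{rate}) and (\ref{list}).

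The sets $X$, $Y$ and $Z$ were finite throughout, as in \cite{SV}. We have not determined the factor in front of $e^{-nE}$ for infinite model sets with $E>0$. Nor have we listed the rates when the probabilities $p_\theta(z)$ may approach zero. Theorem~\ref{thAny} applies in both cases.

\begin{thebibliography}{99}
\bibitem{Agrawal} R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Trans. Inform. Theory} 66, 2020. arXiv:1904.02291.
\bibitem{BR} R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. \emph{Ann. Math. Statist.} 31:1015--1027, 1960.
\bibitem{BM} E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67:5--42, 1988.
\bibitem{Chernoff} H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.} 23:493--507, 1952.
\bibitem{DEM} Q. Di, Q. Zhao, K. Ji and Q. Gu. Decision-entropy modulus: sharp complexity characterizations for offline bandits. arXiv:2612.44285.
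\bibitem{DL} D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19:633--667, 1991.
\bibitem{DEC} D. J. Foster, S. M. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.
\bibitem{Hoffman} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49:263--265, 1952.
\bibitem{Iltis} M. Iltis. Sharp asymptotics of large deviations in $\mathbb R^d$. \emph{J. Theoret. Probab.} 8:501--522, 1995.
\bibitem{Liu} Z. Liu. Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739.
\bibitem{MNW} H. K. Mishra, M. Nussbaum and M. M. Wilde. On the optimal error exponents for classical and quantum antidistinguishability. \emph{Lett. Math. Phys.} 114:76, 2024.
\bibitem{MS} G. Moscarini and L. Smith. The law of large demand for information. \emph{Econometrica} 70:2351--2366, 2002.
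\bibitem{PL} H.-Y. Park and S.-H. Lee. Optimal regret exponents for Bayesian statistical decision problems. arXiv:2606.08895.
\bibitem{Savage} L. J. Savage. The theory of statistical decision. \emph{J. Amer. Statist. Assoc.} 46:55--67, 1951.
\bibitem{SV} M. I. Schlesinger and E. V. Vodolazskiy. Minimax deviation strategies for machine learning and recognition with short learning samples. arXiv:1707.04849.
\bibitem{Watanabe} S. Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.
\end{thebibliography}

\end{document}
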